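# Synthetic Controls with Staggered Adoption: The Price of Looking Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Michael, Feller and Rothstein bound the error of synthetic control estimators under staggered adoption and use the bounds to motivate partially pooled weights. The bounds require each unit's weights to be independent of the noise in the period where its effect is measured. Partially pooled weights generally fail this requirement, because the weights of early adopters respond to the fit of late adopters. We show that the conclusions of the bounds can then fail as well. We prove new finite-sample bounds, under autoregressive and linear factor models, that cover the partially pooled estimator with data-driven tuning. They charge explicitly for looking ahead. They also cover every event time and reduce the scale of the donor noise by the square root of the effective number of cohorts. With a ridge penalty of the right size, the estimator satisfies an oracle inequality. Finally, we prove a lower bound for all estimators under the autoregressive model. It determines the unavoidable variance inflation, up to constants and an additive iterated logarithm.

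## 1 Introduction

When units take up a policy at different dates, one calendar year can be a post-treatment period for some units and a pre-treatment period for others. An estimator that fits all treated units jointly then uses the same donor outcomes twice: to choose weights and to measure effects.

The partially pooled synthetic control method (SCM) of Ben-Michael, Feller and Rothstein (2022, henceforth BFR) is such an estimator. Their Theorems 1 and 2 bound the error for the average effect by a pooled imbalance, a unit-level imbalance, a noise term and, under a factor model, an approximation error. Their estimator minimizes a combination of the two imbalances. Both theorems assume that a unit's weights are independent of the noise at its evaluation date. Pooling breaks this assumption, so the theorems do not in general apply to the estimator that they motivate. We call this dependence *look-ahead*.

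In this paper, we remove the assumption and determine what its removal costs. Suppose that $L$ lags are balanced and that there are $G$ adoption dates.

First, we bound the error of partially pooled SCM itself under both models (Theorems 1 and 2). Look-ahead enters through an observable index, essentially $L$ times a logarithm. For weights that do not look ahead the index is zero. With equal cohorts, the donor noise term is then smaller than BFR's by a factor $\sqrt G$, up to a constant and an iterated logarithm. The index cannot be omitted: in an example with two cohorts, the estimator is inconsistent while the right-hand sides of both BFR bounds tend to zero (Proposition 1).

Second, we tune the estimator. Let $a$ and $s$ bound the coefficients on the pooled and unit-level imbalance. A suitable ridge penalty attains the best trade-off between balance and noise, with the noise variance inflated by about $L\log(1+a/s)$. A regression-smoothed version has inflation of order $LG$ (Theorem 3).

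Third, we show that these factors are optimal. Under the autoregressive model, once $a/s$ exceeds a constant, every estimator incurs inflation of order at least
$$L\min\{G,\log(1+a/s)\}$$
(Theorem 4).

**Related work.** Most error analyses of SCM concern one adoption date, where look-ahead does not arise (Abadie et al., 2010; Ben-Michael et al., 2021; Arkhangelsky et al., 2021; Arkhangelsky and Hirshberg, 2023). For staggered adoption, Cattaneo et al. (2023) construct prediction intervals, Guggisberg (2025) proves consistency of an intercept-shifted estimator under weighted parallel trends, and Wang and Xu (2026) reweight comparison units sequentially. We know of no earlier result that quantifies look-ahead in pooled weights. The closest results remain BFR's, and our representation of the weights is a primal counterpart of their dual problem.

A related inflation, dimension times a logarithm, occurs in regression with adaptively chosen covariates. See Abbasi-Yadkori et al. (2011) for upper bounds, and Khamaru et al. (2021), Lattimore (2023) and Chen et al. (2026) for lower bounds. Our Theorem 4 is closest in spirit to Lattimore's continuous-time result. It borrows from that literature the idea of steering covariates so that a null model resembles a Gaussian mixture. The recursion we use is a version of the feedback code of Schalkwijk and Kailath (1966). What must be added here is to generate it within a panel autoregression and to construct diffuse, nonnegative weights with exact pooled balance. Our upper bounds use the chaining method of Dudley (1967).

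**Motivating example: Teacher collective bargaining.** In BFR's application, states adopt bargaining laws in 14 different years and are followed for ten years. A 1965 adopter is compared with donors' spending from 1965 to 1975. Spending from 1965 to 1969 also enters the pre-treatment fit of a 1970 adopter. Through the pooled objective, it therefore affects the weights of the 1965 adopter.

**Paper roadmap.** Section 2 fixes notation. Section 3 gives the error bounds and the counterexample. Section 4 treats tuning and optimality, Section 5 gives two extensions, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Setup and notation

There are $N$ units and $T$ periods. Unit $i$ adopts at $T_i\in\{L+1,\dots,T-K\}\cup\{\infty\}$. We observe $Y_{it}=Y_{it}(\infty)$ before $T_i$ and $Y_{it}=Y_{it}(T_i)$ from then on. The index $j$ runs over the $J\ge1$ treated units, and $N_0\ge1$ units are never treated. For a fixed event time $0\le k\le K$, the estimand is
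$$\mathrm{ATT}_k=\frac1J\sum_j\{Y_{j,T_j+k}(T_j)-Y_{j,T_j+k}(\infty)\}.$$

A *cohort* consists of the treated units with a given adoption date. There are $G$ cohorts, and the largest has $n_*$ members. We call $G_*=J/n_*$ the effective number of cohorts. It equals $G$ when cohorts have equal size.

Write $x_{it}=(Y_{i,t-1}(\infty),\dots,Y_{i,t-L}(\infty))'$ for the lag vector. The Euclidean norm is $\|\cdot\|$, and $|z|_L=\|z\|/\sqrt L$ for $z\in\mathbb R^L$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Restrictions on the data generating process

**Assumption 1 (Noise and timing).** The untreated outcomes and the noise vectors $\varepsilon_t=(\varepsilon_{it})_{i\le N}$ are adapted to a filtration $(\mathcal F_t)$, and
$$\mathbb E[e^{w'\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2\|w\|^2/2}\qquad\text{for all }w\in\mathbb R^N.$$
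Moreover, $\{T_i=u\}\in\mathcal F_{t-1}$ whenever $u\le t+K$.

Independent, mean-zero, sub-Gaussian noise with fixed adoption dates is a special case. The timing condition keeps donor pools from being selected on post-treatment shocks. When $K=0$, it lets adoption depend arbitrarily on past outcomes.

**Assumption 2 (Outcome model).** One of the following holds.

(a) *Autoregression.* $Y_{it}(\infty)=\rho_t'x_{it}+\varepsilon_{it}$ for $t>L$, with nonrandom $\rho_t\in\mathbb R^L$.

(b) *Linear factor model.* $Y_{it}(\infty)=\phi_i'\mu_t+\varepsilon_{it}$, with nonrandom $\phi_i,\mu_t\in\mathbb R^F$ and nonrandom adoption dates. At each adoption date $t$, the matrix $\Omega_t$ with rows $\mu_{t-1}',\dots,\mu_{t-L}'$ has rank $F$.

In either model, at an adoption date $t$ we can write
$$Y_{i,t+k}(\infty)=b_t'x_{it}-Z_{it}+\sum_{h=0}^k\psi_{th}\,\varepsilon_{i,t+h}\tag{1}$$
with nonrandom $b_t$ and $\psi_{th}$. Under (a), iterate the recursion. Then $Z_{it}=0$ and the $\psi_{th}$ are impulse responses. Under (b), take
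$$b_t=\Omega_t(\Omega_t'\Omega_t)^{-1}\mu_{t+k},\qquad Z_{it}=\sum_{\ell=1}^L b_{t\ell}\,\varepsilon_{i,t-\ell},\qquad\psi_{th}=\mathbb 1\{h=k\}.$$

With $\bar b=J^{-1}\sum_jb_{T_j}$, define
$$a_k=\sqrt L\,\|\bar b\|,\qquad s_k^2=\frac LJ\sum_j\|b_{T_j}-\bar b\|^2,\qquad\Psi=\sum_{h=0}^k\max_t|\psi_{th}|.$$
In BFR's notation, $(a_0,s_0)=(\sqrt L\|\bar\rho\|,\sqrt LS_\rho)$ under (a), and $(a_k,s_k)=(\|\bar\mu_k\|,S_k)$ under (b). In both of these cases $\Psi=1$.

### 2.3 Partially pooled SCM

Let $\Delta_j$ be the set of probability vectors supported on the donor pool $\mathcal D_j=\{i:T_i>T_j+K\}$. A weight matrix $\Gamma\in\Delta^{\rm scm}$ has columns $\gamma_j\in\Delta_j$. It gives the estimator
$$\widehat{\mathrm{ATT}}_k=\frac1J\sum_j\Big(Y_{j,T_j+k}-\sum_i\gamma_{ij}Y_{i,T_j+k}\Big).$$
The pre-treatment gaps are $r_j(\gamma_j)=x_{jT_j}-\sum_i\gamma_{ij}x_{iT_j}$, with mean $\bar r$. The two imbalances are
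$$q^{\rm pool}(\Gamma)=|\bar r|_L,\qquad q^{\rm sep}(\Gamma)^2=\frac1J\sum_j|r_j|_L^2.$$
Partially pooled SCM solves
$$\min_{\Gamma\in\Delta^{\rm scm}}\ \nu\,q^{\rm pool}(\Gamma)^2+(1-\nu)\,q^{\rm sep}(\Gamma)^2+\lambda\|\Gamma\|_F^2.\tag{2}$$
BFR divide each imbalance by its value at the separate SCM solution. This amounts to a data-dependent choice of $(\nu,\lambda)$ in (2), which our bounds allow.

## 3 Estimation error with look-ahead

### 3.1 Measures of dispersion and look-ahead

We measure the dispersion of the weights by
$$v(\Gamma)=\frac{\|\Gamma\|_F}{\sqrt{JG_*}}.$$
A random matrix $\Gamma$ is *non-anticipating* if $\mathbb 1\{T_j=t\}\gamma_j$ is $\mathcal F_{t-1}$-measurable for all $j,t$. Separate SCM ($\nu=0$) with a fixed penalty for each unit is an example.

Fix any reference scale $\tau_0>0$, such as $\sigma$. We call $\hat\Gamma\in\Delta^{\rm scm}$ *admissible with look-ahead index* $\Lambda$ in either of two cases.

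(i) $\hat\Gamma$ is non-anticipating, and $\Lambda=0$.

(ii) $\hat\Gamma$ solves (2) for some $\nu\in[0,1)$ and $\lambda>0$, which may depend on all of the data. In this case
$$\Lambda=L\log(1+\xi)+\log\big(1+|\log(\hat\tau/\tau_0)|\big),\tag{3}$$
where
$$\xi=\frac{\nu\,q^{\rm pool}(\hat\Gamma)}{\sqrt{(1-\nu)\lambda}\;\|\hat\Gamma\|_F},\qquad\hat\tau^2=\frac{J\lambda}{1-\nu}.$$

The first term of (3) pays for pooling and vanishes at $\nu=0$. The second pays for choosing the penalty from the data.

For $\delta>0$, put $\delta_N^2=\delta^2+\log(3+\log N)$ and
$$\mathcal N=\frac{\delta_N}{\sqrt J}+v(\hat\Gamma)\sqrt{\delta_N^2+\Lambda}.$$

### 3.2 Error bounds

#### 3.2.1 Autoregressive model

**Theorem 1.** Under Assumptions 1 and 2(a), let $\hat\Gamma$ be admissible. For any $0\le k\le K$ and $\delta>0$,
$$|\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k|\le\underbrace{a_k\,q^{\rm pool}(\hat\Gamma)}_{\text{pooled fit}}+\underbrace{s_k\,q^{\rm sep}(\hat\Gamma)}_{\text{unit-level fit}}+\underbrace{C\sigma\Psi\mathcal N}_{\text{noise and look-ahead}}$$
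with probability at least $1-4e^{-\delta^2/2}$.

BFR's Theorem 1 treats $k=0$. It has the same fit terms, and its donor noise term is $\delta\sigma\|\hat\Gamma\|_F/\sqrt J=\delta\sigma\sqrt{G_*}\,v(\hat\Gamma)$. For fixed $\delta$, our donor term is thus of smaller order whenever $\Lambda+\delta_N^2=o(G_*)$. It can tend to zero even with a fixed number of donors.

The idea of the proof is that pooling acts through a single vector. Each $\hat\gamma_j$ is an ordinary ridge-penalized synthetic control for the shifted target $x_{jT_j}+\hat\theta$, where $\hat\theta=\nu\bar r/(1-\nu)$. For a fixed shift and penalty, these weights are non-anticipating. It therefore suffices to control a family of martingales with $L+1$ parameters, however many weights are fitted.

#### 3.2.2 Linear factor model

**Theorem 2.** Under Assumptions 1 and 2(b), let $\hat\Gamma$ be admissible. For any $0\le k\le K$ and $\delta>0$,
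$$|\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k|\le a_k\,q^{\rm pool}(\hat\Gamma)+s_k\,q^{\rm sep}(\hat\Gamma)+\mathcal A+C\sigma\mathcal N$$
with probability at least $1-6e^{-\delta^2/2}$, where the approximation error is
$$\mathcal A=\sigma\sqrt{\frac{(a_k^2+s_k^2)(4\log N+2\delta^2)}{L}}.$$

For comparison, suppose that $\Omega_{T_j}'\Omega_{T_j}=LI$ and $\|\mu_t\|_\infty\le M$. Then $M\ge1$ and $a_k^2+s_k^2\le M^2F$. The factors $M^2F$ and $\sqrt{\log NJ}$ in BFR's approximation error thus become $M\sqrt F$ and $\sqrt{\log N}$.

### 3.3 The look-ahead index cannot be dropped

**Proposition 1.** Let $n\ge2$, $G=2P\ge2$, $L\ge nP+2$, $\nu_0\in(0,1)$ and $\lambda_0\ge0$. Under each model in Assumption 2 there is a panel with the following properties.

- It has $G$ cohorts of size $n$ with fixed adoption dates, and the donors are $n$ never-treated units.
- The only noise consists of independent uniform signs $\epsilon_{ip}\in\{-\sigma,\sigma\}$, for $i\le n$ and $p\le P$.
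- $a_0=s_0=0$. Under (b), also $F=n+1$, $M=2$ and $\Omega_{T_j}'\Omega_{T_j}=LI$.

For every $\nu\in[\nu_0,1)$ and $\lambda\in[0,\lambda_0]$, the solution of (2) in this panel satisfies
$$\widehat{\mathrm{ATT}}_0-\mathrm{ATT}_0=-\frac1G\sum_{p=1}^P\Big\{w\max_i\epsilon_{ip}+\frac{1-w}n\sum_i\epsilon_{ip}\Big\}$$
for some $w$ with $\nu/\{2\nu+(1-\nu)G\}\le w\le1$. For units in cohorts $2p-1$ and $2p$, $\|\hat\gamma_j\|^2$ is at most the reciprocal of the number of $i$ that maximize $\epsilon_{ip}$.

Take $G=2$, $L=n^3$ and $n\to\infty$. The absolute error is at least $\nu\sigma/4-o_p(1)$. But $\|\hat\Gamma\|_F^2/J=O_p(1/n)$, so the right-hand sides of both BFR bounds tend to zero. The same holds for their normalized objective at $\lambda=0$: since $q^{\rm pool}\le q^{\rm sep}$, normalization can only raise $\nu$. This does not contradict their theorems. It shows that their independence hypothesis is essential and that the estimator can violate it to first order.

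Next take $n=2$, $L=G+2$, $\nu=1-1/G$ and $G\to\infty$. The absolute error is at least $\sigma/16-o_p(1)$, while $v(\hat\Gamma)\le G^{-1/2}$. So an error of order $\sigma v(\hat\Gamma)\sqrt L$ occurs even with three factors.

## 4 Tuning partially pooled SCM

### 4.1 An oracle inequality

Suppose that $a_k\le a$ and $s_k\le s$ for given constants $a\ge0$ and $s>0$. Define the benchmark
$$\mathcal R(\omega)=\min_{\Gamma\in\Delta^{\rm scm}}\big\{a\,q^{\rm pool}(\Gamma)+s\,q^{\rm sep}(\Gamma)+\omega\sigma\Psi\,v(\Gamma)\big\}.$$
If look-ahead were free, one could attain $\mathcal R(\omega)$ with $\omega$ of constant order. We ask how large the variance inflation $\omega^2$ must be.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) Solve (2) with
$$\omega^2=\delta_N^2+L\log(1+a/s),\qquad\nu=\frac{a^2}{a^2+s^2},\qquad\lambda=\frac{\omega^2\sigma^2\Psi^2}{(a^2+s^2)JG_*}.$$
Under the autoregressive model, with probability at least $1-4e^{-\delta^2/2}$,
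$$|\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k|\le C\big\{\mathcal R(\omega)+\sigma\Psi\delta_N/\sqrt J\big\}.$$
Under the factor model the same bound holds with $\mathcal A$ added, with probability at least $1-6e^{-\delta^2/2}$.

(b) Consider the autoregressive model with $k=0$ and fixed adoption dates. At each adoption date, replace the donors' outcomes by the fitted values from their cross-sectional least squares regression on the lag vector. Apply weights that attain $\mathcal R(\omega)$ at $\omega^2=2(LG+\delta^2)$. With probability at least $1-3e^{-\delta^2/2}$, the absolute error is at most $\mathcal R(\omega)+\sigma\delta/\sqrt J$.

The choice of $\nu$ in (a) is the one BFR derive from their bounds. The choice of $\lambda$ is new. Beyond making the solution unique, the penalty limits how strongly early weights react to later data.

### 4.2 A lower bound for all estimators

**Theorem 4.** Let $k=0$, $L\ge7$, $G\ge2$, $N_0\ge2L$ and $a/s\ge64$, and let the cohorts have any common size. Put
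$$d=L\min\{G,\log(1+a/s)\}.$$
There are a panel length and fixed adoption dates for which the following holds. For every estimator $\widetilde{\mathrm{ATT}}_0$, there is an autoregressive model satisfying Assumption 1, with independent noise, $a_0\le a$ and $s_0=0$, under which, with probability at least $1/6$, both of these events occur:

(i) the error satisfies
$$|\widetilde{\mathrm{ATT}}_0-\mathrm{ATT}_0|\ge c\,\sigma\sqrt{\frac d{GN_0}};$$

(ii) some $\Gamma\in\Delta^{\rm scm}$ satisfies
$$q^{\rm pool}(\Gamma)=0,\qquad\max_j\|\gamma_j\|^2\le\frac3{N_0},\qquad s\,q^{\rm sep}(\Gamma)\le C\sigma\sqrt{\frac sa}\sqrt{\frac d{GN_0}}.$$

To see that this matches Theorem 3, take $J\ge GN_0$. Suppose an estimator has error at most $A\{\mathcal R(\omega)+\sigma\omega/\sqrt J\}$ with probability above $5/6$ in all of these models. On event (ii),
$$\mathcal R(\omega)\le\frac{C\sigma(\omega+\sqrt{ds/a})}{\sqrt{GN_0}}.$$
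Event (i) then forces $c\sqrt d\le CA(\omega+\sqrt{ds/a})$. Once $a/s$ exceeds a constant multiple of $A^2$, this gives $\omega^2\ge cd/A^2$. Conversely, with $\delta=3$, the better of the two estimators in Theorem 3 has $\omega^2\le C\{d+\log(3+\log N)\}$.

Hence **the optimal variance inflation is of order $L\min\{G,\log(1+a/s)\}$**, up to the additive iterated logarithm. Partially pooled SCM itself attains it when $G\ge\log(1+a/s)$.

One consequence concerns $N_0=2L$ and $\log(a/s)\ge G$. The lower bound is then of order $\sigma$, however large the panel. Yet the autoregressive coefficients agree at all adoption dates, and diffuse weights with perfect pooled fit exist.

## 5 Extensions

### 5.1 Fully pooled SCM

Theorems 1 and 2 also hold for $\nu=1$ and $\lambda>0$. Let $X_j$ be the matrix whose columns are the lag vectors of the donors for unit $j$, and put $\mathsf X^2=(JL)^{-1}\sum_j\|X_j\|_{\rm op}^2$. When $\mathsf X>0$, define $\Lambda$ by (3) with
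$$\hat\tau=\frac1{\mathsf X},\qquad\xi=\frac{\mathsf X\,q^{\rm pool}(\hat\Gamma)}{\lambda\sqrt J\,\|\hat\Gamma\|_F}.$$
The proofs in Appendix A.1 include this case.

### 5.2 Pooling within cohorts

One may replace each treated unit's lag vector by its cohort mean when defining $r_j$, in line with a suggestion of BFR. This leaves $\bar r$ and $\sum_jb_{T_j}'r_j$ unchanged, and the new target is still known before $T_j$. Theorems 1–3 therefore hold for these gaps, with the same proofs. So does Theorem 4, because on the event used in its proof all members of a cohort have the same lag vector.

## 6 Discussion

Pooling lets late adopters' data shape early adopters' weights. We have bounded the resulting error and shown how to control it with the ridge penalty. In the factor model, the bound shows a trade-off in the number of lags: more lags reduce the approximation error but can raise the look-ahead index.

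The results have limits. We have not optimized constants, and the tuning in Theorem 3 requires $\sigma\Psi$ and bounds on $a_k$ and $s_k$. The lower bounds are worst-case statements. They use coefficients that vary between adoption dates and noise with unknown, unequal variances. BFR's assumptions permit both, but the price may be lower in stationary panels. Finally, under the factor model we show that look-ahead harms partially pooled SCM, but not that it must harm every estimator. That question remains open.

## Appendix A: Proofs

### A.1 Error bounds

For any real $N\times J$ matrix $\Gamma$, define
$$w_t(\Gamma)=\sum_{h=0}^k\ \sum_{j:\,T_j=t-h}\psi_{t-h,h}\,\gamma_j,\qquad\mathcal M(\Gamma)=\sum_tw_t(\Gamma)'\varepsilon_t.$$
Both are linear in $\Gamma$. If $\Gamma$ is non-anticipating, then $w_t(\Gamma)$ is $\mathcal F_{t-1}$-measurable. Write $\|w\|^2=\sum_t\|w_t\|^2$. The triangle inequality over $h$ and Cauchy–Schwarz within cohorts give
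$$\|w(\Gamma)\|\le\Psi\sqrt{n_*}\,\|\Gamma\|_F.\tag{A.1}$$

**Lemma A.1.** Let $(\Gamma_\alpha)$ be a countable family of non-anticipating real matrices. Let $V_\alpha>0$ and $\kappa_\alpha$ be constants with $\sum_\alpha e^{-\kappa_\alpha}\le1$. With probability at least $1-2e^{-\delta^2/2}$, for all $\alpha$,
$$\|w(\Gamma_\alpha)\|\le V_\alpha\quad\Longrightarrow\quad|\mathcal M(\Gamma_\alpha)|\le\sigma V_\alpha\sqrt{\delta^2+2\kappa_\alpha}.$$

*Proof.* By Assumption 1 and iterated conditioning, $\exp\{u\mathcal M(\Gamma_\alpha)-u^2\sigma^2\|w(\Gamma_\alpha)\|^2/2\}$ has mean at most one. Take $u=\pm\sqrt{\delta^2+2\kappa_\alpha}/(\sigma V_\alpha)$. By Markov's inequality, the implication fails for $\alpha$ with probability at most $2e^{-\delta^2/2-\kappa_\alpha}$. Sum over $\alpha$. ∎

**Lemma A.2.** Let $\hat\Gamma$ be admissible, or as in Section 5.1. There is a family $\Gamma(\theta,\tau)$, non-anticipating for each fixed $(\theta,\tau)\in\mathbb R^L\times(0,\infty)$, and a random pair $(\hat\theta,\hat\tau)$, such that for all $\theta$ and all $\tau\ge\hat\tau$,
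$$\|\Gamma(\theta,\tau)-\hat\Gamma\|_F\le\frac{\sqrt J\,|\theta-\hat\theta|_L}{\hat\tau}+2\log(\tau/\hat\tau)\,\|\hat\Gamma\|_F.\tag{A.2}$$
Moreover, $\Lambda$ is given by (3) with $\xi=\sqrt J|\hat\theta|_L/(\hat\tau\|\hat\Gamma\|_F)$.

*Proof.* If $\hat\Gamma$ is non-anticipating, take the constant family, $\hat\theta=0$ and $\hat\tau=\tau_0$.

In case (ii), define
$$\gamma_j(\theta,\tau)=\arg\min_{\gamma\in\Delta_j}\big\{|r_j(\gamma)+\theta|_L^2+\tau^2\|\gamma\|^2\big\}.$$
This depends only on $\mathcal D_j$ and outcomes before $T_j$, so the family is non-anticipating.

Put $\hat\theta=\nu\bar r(\hat\Gamma)/(1-\nu)$, and multiply (2) by $J/(1-\nu)$. At $\hat\Gamma$, its gradient in $\gamma_j$ equals the gradient of the objective above at $(\hat\theta,\hat\tau)$. Both problems are strictly convex, and $\Delta^{\rm scm}$ is a product set. Hence $\hat\gamma_j=\gamma_j(\hat\theta,\hat\tau)$.

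Let $u=\gamma_j(\theta,\tau)-\hat\gamma_j$, restricted to donor coordinates. Adding the first-order inequalities for the two minimizers gives
$$|X_ju|_L^2+\tau^2\|u\|^2\le L^{-1}(\theta-\hat\theta)'X_ju-(\tau^2-\hat\tau^2)\hat\gamma_j'u.$$
The first term on the right is at most $|X_ju|_L^2+|\theta-\hat\theta|_L^2/4$. Solving the resulting quadratic inequality for $\|u\|$ yields
$$\|u\|\le\frac{|\theta-\hat\theta|_L}{2\tau}+\Big(1-\frac{\hat\tau^2}{\tau^2}\Big)\|\hat\gamma_j\|.$$
Since $1-\hat\tau^2/\tau^2\le2\log(\tau/\hat\tau)$, Minkowski's inequality over $j$ gives (A.2).

For $\nu=1$, let $\gamma_j(\theta,\tau)$ be the Euclidean projection of $X_j'\theta/L$ onto $\Delta_j$. The first-order conditions show that $\hat\gamma_j$ is its value at $\hat\theta=\bar r(\hat\Gamma)/(J\lambda)$. Projections are nonexpansive, so (A.2) holds with $\hat\tau=1/\mathsf X$.

In each case, substituting $\hat\theta$ and $\hat\tau$ gives the stated $\xi$. ∎

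**Lemma A.3.** For $\hat\Gamma$ as in Lemma A.2, with probability at least $1-2e^{-\delta^2/2}$,
$$|\mathcal M(\hat\Gamma)|/J\le C\sigma\Psi\,v(\hat\Gamma)\sqrt{\delta_N^2+\Lambda}.$$

*Proof. Step 1: counting lattice points.* For $x,u>0$,
$$\#\{z\in\mathbb Z^L:|z|_L\le x\}\le\Big(e^{ux^2}\sum_{n\in\mathbb Z}e^{-un^2}\Big)^L,$$
and the inner sum is at most $1+\min\{2/u,\sqrt{\pi/u}\}$. Choose $u=1/x$ if $x\le1$, and $u=1/x^2$ otherwise. The count is then at most
$$\{e^{\min(x,1)}(1+2x)\}^L\le(1+x)^{4L}.$$
Listing the lattice points by increasing norm, we obtain
$$\sum_{z\in\mathbb Z^L}(1+|z|_L)^{-8L}\le\sum_{n\ge1}n^{-2}<2.$$

*Step 2: a countable family.* For integers $g\ge0$, $m,u\in\mathbb Z$ and $z\in\mathbb Z^L$, put
$$\Gamma[g,m,u,z]=\Gamma\big(2^{m-g}\tau_0z,\ \tau_0e^{2^{-g}u}\big),$$
and set this to zero for $g=-1$. Let $\operatorname{trunc}$ round each coordinate toward zero. For $\alpha=(g,m,u,p,z)$ with $p\in\mathbb Z$, define
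$$\Gamma_\alpha=\Gamma[g,m,u,z]-\Gamma[g-1,m,\lceil u/2\rceil,\operatorname{trunc}(z/2)],\qquad V_\alpha=9\Psi\,2^{p-g},$$
$$\kappa_\alpha=\log2+8L\log(1+|z|_L)+\varphi(g)+\varphi(m)+\varphi(u)+\varphi(p),$$
where $\varphi(n)=\log\{4(1+|n|)^2\}$. Since $\sum_{n\in\mathbb Z}e^{-\varphi(n)}<1$, Step 1 gives $\sum_\alpha e^{-\kappa_\alpha}\le1$. We work on the event of Lemma A.1 for this family.

*Step 3: the chain.* Let $f=\|\hat\Gamma\|_F$ and $\hat h=\log(\hat\tau/\tau_0)$. Choose integers $m,p$ with
$$2^m\tau_0\le\hat\tau f/\sqrt J<2^{m+1}\tau_0,\qquad2^{p-1}<\sqrt{n_*}\,f\le2^p.$$
Set
$$z_g=\operatorname{trunc}(2^{g-m}\hat\theta/\tau_0),\qquad u_g=\lceil2^g\hat h\rceil,\qquad\Gamma_g=\Gamma[g,m,u_g,z_g],$$
with $\Gamma_{-1}=0$. For $g\ge1$ we have $z_{g-1}=\operatorname{trunc}(z_g/2)$ and $u_{g-1}=\lceil u_g/2\rceil$. Thus $\Gamma_g-\Gamma_{g-1}=\Gamma_{\alpha_g}$ for all $g\ge0$, where $\alpha_g=(g,m,u_g,p,z_g)$.

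By (A.2), $\|\Gamma_g-\hat\Gamma\|_F\le3\cdot2^{-g}f$. Hence $\Gamma_g\to\hat\Gamma$ and $\|\Gamma_{\alpha_g}\|_F\le9\cdot2^{-g}f$. By (A.1), $\|w(\Gamma_{\alpha_g})\|\le V_{\alpha_g}$.

The simplex constraints give $N^{-1/2}\le f/\sqrt J\le1$. Therefore
$$|m|+|p|\le C(1+\log N+|\hat h|),\qquad|u_g|\le2^g|\hat h|+1,\qquad|z_g|_L\le2^{g+1}\xi.$$
We use the inequality
$$\log(1+yx)\le y\log(1+x)\qquad(y\ge1,\ x\ge0).\tag{A.3}$$
It gives $\delta^2+2\kappa_{\alpha_g}\le C2^g(\delta_N^2+\Lambda)$. Summing along the chain,
$$|\mathcal M(\hat\Gamma)|\le\sum_{g\ge0}|\mathcal M(\Gamma_{\alpha_g})|\le C\sigma\Psi\sqrt{n_*}\,f\sqrt{\delta_N^2+\Lambda}\ \sum_{g\ge0}2^{-g/2}.$$
Finally, $\sqrt{n_*}f/J=v(\hat\Gamma)$. ∎

*Proof of Theorems 1 and 2.* Let $E$ be the $N\times J$ matrix whose column for treated unit $j$ is the coordinate vector $e_j$. By (1),
$$\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k=\frac1J\sum_jb_{T_j}'r_j+\frac{\mathcal M(E)-\mathcal M(\hat\Gamma)}J+\frac1J\sum_{j,i}\hat\gamma_{ij}D_{ij},\tag{A.4}$$
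where $D_{ij}=Z_{iT_j}-Z_{jT_j}$.

As in BFR, write the first term as $\bar b'\bar r+J^{-1}\sum_j(b_{T_j}-\bar b)'r_j$. By Cauchy–Schwarz, its absolute value is at most $a_kq^{\rm pool}+s_kq^{\rm sep}$.

The matrix $E$ is non-anticipating. Its columns have disjoint supports, so $\|w(E)\|\le\Psi\sqrt J$. Apply Lemma A.1 with $\Gamma_p=E$, $V_p=\Psi2^p$ and $\kappa_p=\varphi(p)$, and take the $p$ with $2^{p-1}<\sqrt J\le2^p$. This gives $|\mathcal M(E)|/J\le C\sigma\Psi\delta_N/\sqrt J$, except with probability $2e^{-\delta^2/2}$. Lemma A.3 bounds $\mathcal M(\hat\Gamma)$. Under the autoregressive model $D_{ij}=0$, which proves Theorem 1.

Under the factor model, Assumption 1 gives $\mathbb Ee^{uD_{ij}}\le\exp(u^2\sigma^2\|b_{T_j}\|^2)$ for $i\in\mathcal D_j$. Put
$$U=\frac1J\sum_j\max_{i\in\mathcal D_j}D_{ij},\qquad\mathsf b^2=\frac1J\sum_j\|b_{T_j}\|^2=\frac{a_k^2+s_k^2}L.$$
The last term of (A.4) is at most $U$. For $u>0$, Jensen's inequality gives
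$$\mathbb E\,e^{uU-u^2\sigma^2\mathsf b^2}\le\frac1J\sum_j\sum_{i\in\mathcal D_j}\mathbb E\,e^{uD_{ij}-u^2\sigma^2\|b_{T_j}\|^2}\le N.$$
Apply Markov's inequality and optimize over $u$. Except with probability $e^{-\delta^2/2}$,
$$U\le2\sigma\mathsf b\sqrt{\log N+\delta^2/2}=\mathcal A.$$
The same argument applies to $-D_{ij}$. A union bound proves Theorem 2. ∎

### A.2 The counterexample

**Lemma A.4.** For every $L\times L$ matrix $A$, there are a positive multiple $u$ of $L$ and coefficients $\rho_t,\dots,\rho_{t+u-1}$ such that the noiseless autoregression gives $x_{i,t+u}=Ax_{it}$ for every initial vector $x_{it}$.

*Proof.* Running $Y_{it}=Y_{i,t-L}$ for $L$ periods restores the lag vector. At each intermediate period, the lag vector is a cyclic permutation of the original. By altering the coefficients in one period, we can therefore replace one coordinate by any linear form in the original vector, while the others are restored. These operations include scaling a coordinate, also by zero, and adding a multiple of one coordinate to another. By Gaussian elimination, every square matrix is a product of them. ∎

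*Proof of Proposition 1. The panels.* For $1\le u\le nP$, define $h_u\in\mathbb R^L$ by $h_u(L)=0$ and
$$h_u(\ell)=\sqrt{\frac{2L}{L-1}}\cos\frac{\pi u(\ell-1/2)}{L-1},\qquad\ell<L.$$
These vectors are orthonormal for $|\cdot|_L$. They are orthogonal to $\mathbf 1$ and $e_L$, and their entries are bounded by 2. Relabel them $h_{ip}$, for $i\le n$ and $p\le P$.

Cohorts $2p-1$ and $2p$ adopt at $t_p$ and $t_p+L$, where $t_1=L+1$ and $t_{p+1}>t_p+2L$. Take $K$ large enough that only never-treated units are donors. For constants $B,D>0$ chosen below, we arrange three properties.

- Donor $i$ has lag vector $Bh_{ip}$ and outcome $\epsilon_{ip}$ at $t_p$.
- Donor $i$ has lag vector $-Bh_{ip}+\epsilon_{ip}e_L$ and outcome zero at $t_p+L$.
- At adoption, members of the first cohort have lag vector $D\mathbf 1$, and all other treated units have lag vector zero. All have untreated outcome zero at that date.

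For the autoregressive model, set $\rho_t=0$ at adoption dates and use $Y_{it}=-Y_{i,t-L}$ for $t_p<t<t_p+L$. The donors' lag vectors at $t_p+L+1$ are nonrandom and linearly independent. Lemma A.4 maps them to $Bh_{i,p+1}$, which defines $t_{p+1}$. Treated units outside the first cohort stay at zero.

For the factor model, give donor $i$ loading $Be_i$, the first cohort loading $De_{n+1}$, and all other units loading zero. Factor $i\le n$ equals $h_{ip}$ on the lag window of $t_p$ and $-h_{ip}$ on that of $t_p+L$. Factor $n+1$ equals 1 on the first window. In every other window it equals $\sqrt{L/(L-1)}$ at lags $\ell<L$. All remaining factor values are zero, including those at adoption dates. Then $\Omega_{T_j}'\Omega_{T_j}=LI$.

In both models $b_{T_j}=0$, so $a_0=s_0=0$.

*The weights.* The objective (2) is strictly convex, since $\nu<1$ and the donors' lag vectors are linearly independent. By symmetry, members of a cohort share their weights. Denote them by $\gamma_p$ for cohort $2p-1$ and $\tilde\gamma_p$ for cohort $2p$, and put $u_p=\sum_i\tilde\gamma_{ip}\epsilon_{ip}$. Up to an additive constant, (2) equals
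$$-\frac{2\nu D}{G^2L}\sum_pu_p+\frac{\nu}{G^2L}\Big(\sum_pu_p\Big)^2+\frac{1-\nu}{GL}\sum_pu_p^2+\sum_p\Big\{A_1\|\gamma_p-\tilde\gamma_p\|^2+A_2\big(\|\gamma_p\|^2+\|\tilde\gamma_p\|^2\big)\Big\},$$
where $A_1=\nu B^2/G^2$ and $A_2=(1-\nu)B^2/G+\lambda n$.

Choose $B$ so that $\lambda_0nG^2/B^2\le\nu_0$. The gradients of all terms but the first are bounded uniformly in $D$, $\nu$ and $\lambda\le\lambda_0$. For $D$ large enough, moving mass in $\tilde\gamma_p$ from a negative to a positive shock therefore strictly lowers the objective. Hence $\tilde\gamma_p$ is supported on the maximizers of $\epsilon_{ip}$. By symmetry and uniqueness, it is uniform on them.

Minimizing over $\gamma_p$ now gives
$$\gamma_p=w\tilde\gamma_p+(1-w)\frac{\mathbf 1}n,\qquad w=\frac{A_1}{A_1+A_2}\ge\frac\nu{2\nu+(1-\nu)G}.$$
In particular $\|\gamma_p\|\le\|\tilde\gamma_p\|$. The error is $-G^{-1}\sum_{p,i}\gamma_{ip}\epsilon_{ip}$, which is the stated expression. ∎

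### A.3 The oracle inequality

*Proof of Theorem 3.* (a) With the stated tuning, $\hat\Gamma$ minimizes
$$a^2(q^{\rm pool})^2+s^2(q^{\rm sep})^2+(\omega\sigma\Psi v)^2.$$
Let $R^2$ be the minimum value. Then $R\le\mathcal R(\omega)$, and the fit terms in Theorems 1 and 2 sum to at most $\sqrt2R$.

Apply those theorems with $\tau_0=\omega\sigma\Psi/s$. Then $\hat\tau=\tau_0/\sqrt{G_*}$, so the second term of (3) is at most $\delta_N^2$. Put $y=\omega\sigma\Psi v(\hat\Gamma)/R\in(0,1]$. Substituting $\nu$ and $\lambda$ gives
$$\xi=\frac{a^2q^{\rm pool}(\hat\Gamma)}{s\,\omega\sigma\Psi v(\hat\Gamma)}\le\frac a{sy}.$$
By (A.3), $y^2\log(1+\xi)\le\log(1+a/s)$. Consequently,
$$\sigma\Psi v(\hat\Gamma)\sqrt{\delta_N^2+\Lambda}\le\frac R\omega\sqrt{2\delta_N^2+L\log(1+a/s)}\le\sqrt2R,$$
which proves (a).

(b) Let $H_t$ be the projection matrix of the donor regression at adoption date $t$, extended by zeros to all units. It is $\mathcal F_{t-1}$-measurable and has rank at most $L$. It fixes the donors' conditional means. The error is therefore
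$$\frac1J\sum_jb_{T_j}'r_j+\frac1J\sum_j\varepsilon_{jT_j}-\frac1J\sum_tw_t(\Gamma)'H_t\varepsilon_t.$$
By (A.1), for every $\Gamma$, the last term is at most $v(\Gamma)(\sum_t\|H_t\varepsilon_t\|^2)^{1/2}$ in absolute value.

If $g$ is an independent standard Gaussian vector, then
$$\mathbb E\big[e^{\|H_t\varepsilon_t\|^2/(4\sigma^2)}\mid\mathcal F_{t-1}\big]=\mathbb E\big[e^{g'H_t\varepsilon_t/(\sqrt2\sigma)}\mid\mathcal F_{t-1}\big]\le\mathbb E\big[e^{\|H_tg\|^2/4}\mid\mathcal F_{t-1}\big]\le2^{L/2}.$$
Iterating over the $G$ dates and using Markov's inequality gives $\sum_t\|H_t\varepsilon_t\|^2\le2\sigma^2(LG+\delta^2)$, except with probability $e^{-\delta^2/2}$. The middle term is at most $\sigma\delta/\sqrt J$ in absolute value, except with probability $2e^{-\delta^2/2}$. The first term is bounded as before. ∎

### A.4 The lower bound

*Proof of Theorem 4. Step 1: parameters.* Let $n=L-3\ge4$ and $e_*=e_{L-2}$. Let $B$ be the smallest odd positive integer with $Q:=G/B\le\log_2(a/s)$.

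If $B=1$, then $Q=G$. Otherwise $B\le3(B-2)<3G/\log_2(a/s)$. In both cases,
$$B\le G/2,\qquad2^Q\le a/s,\qquad cd\le LQ\le Cd.$$
Define
$$\beta=2^{-1/(2B)},\qquad\eta=1-\beta^2,\qquad\alpha=\frac a{4\sqrt L},\qquad\Delta=\frac\sigma{60}\sqrt{\frac{n\eta}{N_0}},\qquad p=\frac1{100J}.$$
Since $1/(2B)\le\eta\le1/B$, the number $\Delta$ is within constant factors of $\sigma\sqrt{d/(GN_0)}$.

*Step 2: the models.* Call $n$ of the never-treated units *active*. Cohort $m$ adopts at $t_m$, with $t_1=L+1$. Abbreviate $x_{im}=x_{it_m}$ and $y_{im}=Y_{it_m}(\infty)$. Active unit $i$ starts from
$$x_{i1}=\frac{\sigma\sqrt{n\eta}}\alpha\,e_i.$$
The first cohort starts from $(\Delta/\alpha)e_*$, and every other unit starts from zero. All treated potential outcomes are zero.

At each date $t_m$, the coefficient vector is the same $\rho$, and only active units receive noise.

At $t_m+1$, for $m<G$, the coefficient vector is zero, and only members of cohort $m+1$ receive noise. This noise, $\zeta_{im}$, equals $p\sigma$ with probability $1-p$ and $-(1-p)\sigma$ with probability $p$. It has mean zero and is $\sigma$-sub-Gaussian. Put $\zeta_{im}=0$ for all other units.

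The lag vector at $t_m+2$ consists of $\zeta_{im}$, $y_{im}$ and the first $L-2$ coordinates of $x_{im}$. The last two coordinates of $x_{im}$ are zero, by induction. Lemma A.4 therefore supplies noiseless periods, ending just before a date $t_{m+1}$, such that
$$x_{i,m+1}=\frac1\beta\Big(\frac{\eta y_{im}}\alpha e_*-x_{im}\Big)+\frac{\Delta\zeta_{im}}{\alpha p\sigma}e_*.\tag{A.5}$$
These dates and intermediate coefficients do not depend on $\rho$. After $t_G$, all coefficients and noise terms are zero.

We compare two specifications, each with independent noise.

- *Null:* $\rho=0$, and the active units' noise is $N(0,\sigma^2)$.
- *Alternative $\vartheta\in\mathbb R^n$:* $\rho=\alpha(\vartheta'/\sqrt n,1,0,0)'$, and the active units' noise is $N(0,\beta^2\sigma^2)$.

All of these models have $s_0=0$. The null has $a_0=0$, and the alternative has $a_0\le a$ whenever $\|\vartheta\|^2\le15n$.

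*Step 3: the observed laws coincide.* Draw $\vartheta\sim N(0,I_n)$. For an active unit, let $S_{im}=\rho'x_{im}$. Then $S_{i1}\sim N(0,\eta\sigma^2)$, and (A.5) gives
$$y_{im}=S_{im}+\varepsilon_{it_m},\qquad S_{i,m+1}=(\eta y_{im}-S_{im})/\beta.$$
Suppose that $S_{im}\sim N(0,\eta\sigma^2)$ is independent of $y_{i1},\dots,y_{i,m-1}$. Then $(y_{im},S_{i,m+1})$ is a centered Gaussian pair, independent of those outcomes. Its variances are $\sigma^2$ and $\eta\sigma^2$, and its covariance is zero.

By induction, and by independence across units, the active outcomes $y_{im}$ are i.i.d. $N(0,\sigma^2)$, exactly as under the null. In both cases they are independent of the $\zeta_{im}$.

Inactive never-treated units are identically zero. Treated units have zero lag vectors at all adoption dates before their own. Thus the entire observed panel is the same function of the active $y_{im}$ and the $\zeta_{im}$ in every specification. Its law under the null equals its law under the Gaussian mixture of alternatives.

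*Step 4: balancing weights.* For an active unit, (A.5) reads $x_{im}+\beta x_{i,m+1}=\eta y_{im}e_*/\alpha$. Since $B$ is odd, telescoping gives, for $m\le G-B$,
$$x_{im}+\beta^Bx_{i,m+B}=\frac{U_{im}}\alpha e_*,\qquad U_{im}=\eta\sum_{h=0}^{B-1}(-\beta)^hy_{i,m+h}\sim N(0,\eta\sigma^2/2).\tag{A.6}$$

Let $\Sigma=\sum_{i\le n}\sum_{m\le G-B}\max(U_{im},0)$, and consider the ratio
$$\frac{\Sigma}{n(G-B)\sigma\sqrt{\eta/2}}.$$
Its mean is $(2\pi)^{-1/2}>0.398$. By Jensen's inequality within units and independence across units, its variance is at most $\{1/2-1/(2\pi)\}/n<0.086$. By Cantelli's inequality, it exceeds $0.1$ with probability at least $1/2$. Since $G-B\ge G/2$, the event
$$E_1=\{\Sigma\ge nG\sigma\sqrt\eta/30\}$$
has probability at least $1/2$.

Let $E_2$ be the event that no $\zeta_{im}$ is negative. It has probability at least $0.99$. On $E_2$, every treated unit has lag vector $(\Delta/\alpha)e_*$ at adoption.

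Put $I_{im}=\mathbb 1\{U_{im}>0\}$ for $1\le m\le G-B$, and $I_{im}=0$ otherwise. On $E_1\cap E_2$, let every member of cohort $m$ give active unit $i$ the weight
$$g_{im}=\frac{G\Delta}\Sigma\big(I_{im}+\beta^BI_{i,m-B}\big).$$
Then
$$0\le g_{im}\le\frac{60\Delta}{n\sigma\sqrt\eta}=\frac1{\sqrt{nN_0}},$$
so $\sum_ig_{im}\le1$. Spread the remaining mass equally over the $N_0-n\ge N_0/2$ inactive never-treated units. This defines $\Gamma\in\Delta^{\rm scm}$ with $\|\gamma_j\|^2\le3/N_0$.

By (A.6), $\sum_{i,m}g_{im}x_{im}=G\Delta e_*/\alpha$. Hence $q^{\rm pool}(\Gamma)=0$.

*Step 5: unit-level fit.* For an active unit,
$$x_{im}=(-\beta)^{1-m}x_{i1}+\chi_{im}e_*,\qquad\chi_{i1}=0,\qquad\chi_{i,m+1}=\frac{\eta y_{im}/\alpha-\chi_{im}}\beta.$$
Independence of the $y_{im}$ gives
$$\mathbb E\chi_{im}^2=\frac{\eta\sigma^2}{\alpha^2}\big(\beta^{2-2m}-1\big)\le\frac{2^Q\eta\sigma^2}{\alpha^2}.$$
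Since $\sum_ig_{im}^2\le1/N_0$, orthogonality and Cauchy–Schwarz give
$$\Big\|\sum_ig_{im}x_{im}\Big\|^2\le W_m:=\frac1{N_0}\Big(\frac{2^Qn\eta\sigma^2}{\alpha^2}+\sum_i\chi_{im}^2\Big),$$
and $\mathbb EW_m\le2^{Q+1}(60\Delta/\alpha)^2$. By Markov's inequality, the event
$$E_3=\Big\{\frac1G\sum_mW_m\le200\cdot2^Q(60\Delta/\alpha)^2\Big\}$$
has probability at least $0.99$.

On $E_*=E_1\cap E_2\cap E_3$, we get $\sqrt L\,q^{\rm sep}(\Gamma)\le C2^{Q/2}\Delta/\alpha$. Therefore $s\,q^{\rm sep}(\Gamma)\le C\sqrt{s/a}\,\Delta$. So (ii) holds on $E_*$.

*Step 6: testing.* The event $E_*$ is determined by the observed panel, and it has probability at least $0.48$ under the common law. On $E_*$, $\mathrm{ATT}_0$ is $0$ under the null and $-\Delta$ under every alternative. Any estimate is at distance at least $\Delta/2$ from one of these two values.

If $E_*\cap\{|\widetilde{\mathrm{ATT}}_0|\ge\Delta/2\}$ has probability at least $1/6$, the null is the required model.

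Otherwise, $E_*\cap\{|\widetilde{\mathrm{ATT}}_0+\Delta|\ge\Delta/2\}$ has probability at least $0.48-1/6$ under the mixture. By Markov's inequality, $\|\vartheta\|^2>15n$ has probability at most $1/15$. Since $0.48-1/6-1/15>1/6$, some fixed $\vartheta$ with $\|\vartheta\|^2\le15n$ gives this event probability at least $1/6$. That alternative is the required model. ∎
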